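\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\iprod}[2]{\langle #1,#2\rangle}
\newcommand{\gap}{\mathcal{G}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\iu}{\mathrm{j}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Non-convergence of primal-dual splitting with critical inertia\\ on a semidefinite program}
\author{Claude}
\date{Autonomous unpublished manuscript}

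\begin{document}
\maketitle

\begin{abstract}
The iterates of Nesterov's method and FISTA were recently shown to converge even for the critical choice of inertial parameters, and this has been extended to smooth bilinear saddle point problems. We show that it does not extend to non-smooth ones. We construct a semidefinite program, written as a bilinear saddle point problem for the largest eigenvalues of two $4\times4$ matrices, on which the inertial, corrected, primal-dual proximal splitting with critical inertia has bounded iterates without a limit. For every permitted choice of step lengths, this happens on an open set of initial points. The same holds for the implicit $O(1/N^2)$ variant with the FISTA parameters, and the primal-dual flow with damping $3/t$ also has a non-convergent solution. For convex problems that have a saddle point, we prove that the iterates converge weakly under subcritical inertia, and also under critical inertia if the problem is finite-dimensional and polyhedral. In both regimes we obtain non-ergodic rates for partial duality gaps.
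\end{abstract}

\section{Introduction}

Let $X$ and $Y$ be real Hilbert spaces, $K:X\to Y$ a bounded linear operator, and $G$ and $F^*$ proper, convex, lower semicontinuous functions on $X$ and $Y$. We are interested in the iterates of inertial methods for
\begin{equation}\label{eq:saddle}
 \min_{x\in X}\max_{y\in Y}~G(x)+\iprod{Kx}{y}-F^*(y),
\end{equation}
the primal-dual form of minimising $G+F\circ K$. We always assume that a saddle point exists.

Without the coupling, the question is settled. The methods of Nesterov \cite{nesterov} and G\"uler \cite{guler}, and FISTA \cite{fista}, use the largest inertial parameters that their $O(1/N^2)$ proofs allow. We call such parameters \emph{critical}. In continuous time they correspond to the damping $3/t$. Weak convergence of the iterates was first proved with slightly less inertia \cite{dossal,acpr}. In 2025, Jang and Ryu \cite{jangryu} and Bo\c{t}, Fadili, and Nguyen \cite{bfn} showed that the iterates converge for the critical parameters as well.

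Valkonen \cite{valkonen} carried this kind of inertia over to the method of Chambolle and Pock \cite{cp} by adding a corrector for the coupling. The result is the \emph{inertial, corrected, primal-dual proximal splitting} (IC-PDPS). In the absence of strong convexity, it takes $\tau\sigma\norm{K}^2<1$ and $\lambda_i:=1/(1+(1-\epsilon)i)$ for some $\epsilon\in[0,1)$. Starting from $(\zeta^0,\eta^0)=(x^0,y^0)$, it updates
\begin{equation}\label{eq:icpdps}
\left\{\begin{aligned}
 x^{i+1}&:=\prox_{\lambda_i\tau G}\bigl(x^i+\lambda_i(\zeta^i-x^i)-\lambda_i\tau K^*\eta^i\bigr),\\
 \zeta^{i+1}&:=x^i+\lambda_i^{-1}(x^{i+1}-x^i),\\
 y^{i+1}&:=\prox_{\lambda_{i+1}\sigma F^*}\bigl(y^i+\lambda_{i+1}(\eta^i-y^i)+\lambda_{i+1}\sigma K(2\zeta^{i+1}-\zeta^i)\bigr),\\
 \eta^{i+1}&:=y^i+\lambda_{i+1}^{-1}(y^{i+1}-y^i).
\end{aligned}\right.
\end{equation}
The critical value is $\epsilon=0$. With $u=(x,y)$, write
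\[
 \gap(u;\tilde u):=G(x)+\iprod{Kx}{\tilde y}-F^*(\tilde y)-G(\tilde x)-\iprod{K\tilde x}{y}+F^*(y).
\]
By \cite[Theorem 4.5]{valkonen}, $\gap(u^N;\hat u)=O(1/N)$ for every saddle point $\hat u$. This does not by itself imply that cluster points are solutions. Convergence of $u^N$ is not proved there, and \cite[Remark 4.9]{valkonen} notes that the argument does not give \emph{partial gaps}, which are bounds on $\gap(u^N;\tilde u)$ that are uniform over bounded sets of $\tilde u$.

The same corrector appears in the primal-dual versions of Nesterov's differential equation \cite{zlc,botnguyen}. For critical damping, these read
\begin{equation}\label{eq:flow}
\left\{\begin{aligned}
 \ddot x+\tfrac3t\dot x+\nabla G(x)+K^*\bigl(y+\tfrac t2\dot y\bigr)&=0,\\
 \ddot y+\tfrac3t\dot y+\nabla F^*(y)-K\bigl(x+\tfrac t2\dot x\bigr)&=0.
\end{aligned}\right.
\end{equation}
For smooth problems with linear equality constraints, convergence of such flows and their discretisations was proved with larger damping in \cite{botnguyen,bcn}. He, Huang, Xiao, and Fang \cite{hhxf} reached the critical damping in finite dimensions. He and Fang \cite{hefang} treat \eqref{eq:saddle} for continuously differentiable $G$ and $F^*$, including an algorithm with critical parameters. Primal-dual splitting is, however, mainly used on non-smooth problems. \emph{Our aim is to decide whether convergence under critical inertia survives there.}

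Our main result is that it does not. In Section~\ref{sec:example} we give one problem, with $X=Y=\R^{14}$ and $G=F^*$ the largest eigenvalue of a symmetric $4\times4$ matrix, for which the following hold.
\begin{itemize}
\item For $\epsilon=0$ and any $\tau\sigma\norm{K}^2<1$, the primal and the dual iterates of \eqref{eq:icpdps} circle forever. The initial points for which they do so include arbitrarily large balls (Theorem~\ref{thm:main}).
\item The same is true of the implicit corrected method with the FISTA parameters, whose gap is $O(1/N^2)$ (also Theorem~\ref{thm:main}).
\item The flow \eqref{eq:flow} has a bounded solution without a limit, along which $G$ and $F^*$ are smooth (Theorem~\ref{thm:flow}).
\end{itemize}
Thus neither semialgebraic data nor a generic initial point restores convergence. No such example exists among finite-dimensional polyhedral problems, in particular among linear programs (Theorem~\ref{thm:poly}), and none exists for $\epsilon>0$ (Theorem~\ref{thm:weak}).

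Informally, the mechanism is the following. Let $\epsilon=0$, and let $G$ and $F^*$ be support functions of compact sets. In terms of $Nx^N$ and $(N+1)y^N$, the method \eqref{eq:icpdps} is then autonomous, and it is a bounded perturbation of fictitious play \cite{brown} in a zero-sum game on these sets. In continuous time, fictitious play conserves the unnormalised gap \cite{hofbauersorin}. The method loses some of this energy whenever the best responses change, by an amount quadratic in the change. On a curved set, a change of order $1/N$ per step can therefore cost finite energy and still add up to infinite movement. We make this movement follow a stable periodic orbit in the time $\log N$.

In Section~\ref{sec:gap} we write the discrete methods in a common form and prove the partial gap estimate. We use it in Section~\ref{sec:conv} to obtain the convergence results. Section~\ref{sec:example} contains the counterexample.

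\paragraph{Notation}
We write $\norm{u}_M^2:=\iprod{Mu}{u}$ for self-adjoint positive definite $M$. The imaginary unit is $\iu$, as $i$ counts iterations. We regard $\Cx$ as a real Hilbert space with the inner product $\re(\bar\alpha\beta)$.

\section{Corrected inertia and gap estimates}\label{sec:gap}

\subsection{The general method}

With $u=(x,y)$ and $z=(\zeta,\eta)$, set
\[
 \hat G(u):=G(x)+F^*(y),\qquad
 \Gamma:=\begin{pmatrix}0&K^*\\-K&0\end{pmatrix},\qquad
 M:=\begin{pmatrix}\tau^{-1}I&-\theta K^*\\-\theta K&\sigma^{-1}I\end{pmatrix}.
\]
Then $\hat u$ is a saddle point exactly when $-\Gamma\hat u\in\partial\hat G(\hat u)$. Starting from $z^0=u^0$, we consider
\begin{equation}\label{eq:ic}\tag{IC}
\left\{\begin{aligned}
 0&=a_i(g^{i+1}+\Gamma z^{i+1})+M(z^{i+1}-z^i),& g^{i+1}&=(p^{i+1},q^{i+1})\in\partial\hat G(u^{i+1}),\\
 x^{i+1}&=(1-\lambda_i)x^i+\lambda_i\zeta^{i+1},&\lambda_i&:=a_i/A_{i+1},\\
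 y^{i+1}&=(1-\mu_i)y^i+\mu_i\eta^{i+1},&\mu_i&:=a_i/B_{i+1}.
\end{aligned}\right.
\end{equation}
This is the corrected inertial method of \cite{valkonen}, written in its auxiliary variable; compare also \cite{luo}. The following is in force throughout.

\begin{assumption}\label{ass}
We have $\theta\in\{0,1\}$ and $\tau,\sigma>0$ with $\theta\tau\sigma\norm{K}^2<1$. The weights satisfy $0<a_0\le a_1\le\cdots$ and $0\le A_i\to\infty$, and $B_i=A_i+b$ for a constant $b\ge0$. For some $\epsilon\in[0,1)$,
\[
 a_i\le A_{i+1}\le A_i+(1-\epsilon)a_i\qquad(i\ge0).
\]
\end{assumption}

We call the parameters \emph{subcritical} if $\epsilon>0$, and \emph{critical} if $A_0=0$ and $A_{i+1}=A_i+a_i$ for all $i$. The operator $M$ is uniformly positive definite. Each step of \eqref{eq:ic} is therefore a maximal and strongly monotone inclusion for $z^{i+1}$, and has exactly one solution.

\begin{example}[IC-PDPS]\label{ex:pdps}
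Take $\theta=1$, $a_i=1$, $A_i=\epsilon+(1-\epsilon)i$, and $b=1-\epsilon$. Then $\mu_i=\lambda_{i+1}$, and \eqref{eq:ic} is \eqref{eq:icpdps}.
\end{example}

\begin{example}[FISTA parameters]\label{ex:fista}
Take $\theta=b=0$, $a_i=\lambda_i^{-1}$, and $A_{i+1}=\lambda_i^{-2}$ with $\lambda_0=1$. For $i\ge1$, the method reads
\[
 0\in\partial\hat G(u^{i+1})+\Gamma\bigl(u^i+\lambda_i^{-1}(u^{i+1}-u^i)\bigr)
 +M\bigl(u^{i+1}-u^i-\lambda_i(\lambda_{i-1}^{-1}-1)(u^i-u^{i-1})\bigr).
\]
For $K=0$ this is the accelerated proximal point method. The FISTA rule $\lambda_{i+1}^{-2}-\lambda_{i+1}^{-1}=\lambda_i^{-2}$ is critical. The rule $\lambda_i^{-1}=1+i/c$ with $c>2$ from \cite{dossal} is subcritical, with $A_0=1$ and $\epsilon=1-2/c$. In both cases $A_N$ is of order $N^2$.
\end{example}

\subsection{The energy estimate}

Fix a saddle point $\hat u$, and let $\hat g=(\hat p,\hat q):=-\Gamma\hat u$. Define
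\[
 D_G(x):=G(x)-G(\hat x)-\iprod{\hat p}{x-\hat x},\qquad
 D_G^*(p):=G^*(p)+G(\hat x)-\iprod{p}{\hat x}.
\]
Define $D_F$ and $D_F^*$ in the same way from $F^*$, $\hat y$, and $\hat q$. All four functions are non-negative, and $\gap(u;\hat u)=D_G(x)+D_F(y)$. We write $D^*(g):=D_G^*(p)+D_F^*(q)$ and
\[
 \mathcal D_i(\hat u):=A_iD_G(x^i)+B_iD_F(y^i),\qquad
 E_i(\hat u):=\tfrac12\norm{z^i-\hat u}_M^2+\mathcal D_i(\hat u).
\]
These are finite for $i\ge1$. The next lemma is the unrolling argument of \cite{valkonen}, except that we keep the term $D^*$.

\begin{lemma}\label{lem:energy}
For $i\ge1$,
\[
 E_{i+1}(\hat u)+\tfrac12\norm{z^{i+1}-z^i}_M^2+\epsilon a_i\gap(u^i;\hat u)+a_iD^*(g^{i+1})\le E_i(\hat u).
\]
In particular, $E_i(\hat u)$ converges, and $\{z^i\}$ and $\{u^i\}$ are bounded.
\end{lemma}

\begin{proof}
We test the first line of \eqref{eq:ic} with $z^{i+1}-\hat u$. Since $\Gamma$ is anti-symmetric,
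\[
 a_i\iprod{g^{i+1}-\hat g}{z^{i+1}-\hat u}+\tfrac12\norm{z^{i+1}-\hat u}_M^2-\tfrac12\norm{z^i-\hat u}_M^2+\tfrac12\norm{z^{i+1}-z^i}_M^2=0.
\]
We have $a_i(\zeta^{i+1}-\hat x)=a_i(x^{i+1}-\hat x)+(A_{i+1}-a_i)(x^{i+1}-x^i)$. Since $p^{i+1}\in\partial G(x^{i+1})$,
\begin{align*}
 \iprod{p^{i+1}-\hat p}{x^{i+1}-\hat x}&=D_G(x^{i+1})+D_G^*(p^{i+1}),\\
 \iprod{p^{i+1}-\hat p}{x^{i+1}-x^i}&\ge D_G(x^{i+1})-D_G(x^i).
\end{align*}
With $0\le A_{i+1}-a_i\le A_i-\epsilon a_i$, it follows that
\[
 a_i\iprod{p^{i+1}-\hat p}{\zeta^{i+1}-\hat x}\ge A_{i+1}D_G(x^{i+1})-(A_i-\epsilon a_i)D_G(x^i)+a_iD_G^*(p^{i+1}).
\]
Adding the corresponding dual estimate gives the inequality. Hence $\{z^i\}$ is bounded. So is $\{u^i\}$, whose blocks are convex combinations of the blocks of $z^0,\dots,z^i$.
\end{proof}

\subsection{Partial gaps}

Non-ergodic partial gap estimates are known for other primal-dual methods, for instance from \cite{trandinh}. For \eqref{eq:ic} the difficulty is that $\gap(u^i;\tilde u)$ has no sign when $\tilde u$ is not a solution. We avoid this by using the summability of $a_iD^*(g^{i+1})$, together with a summation by parts similar to the one used for equality constraints in \cite{hehufang}.

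\begin{theorem}\label{thm:gap}
Suppose that Assumption~\ref{ass} holds and a saddle point exists. Then there is a constant $C$, independent of $N$ and $\tilde u$, such that
\[
 \gap(u^N;\tilde u)\le\frac{C(1+\norm{\tilde u})}{A_N}\qquad(N\ge1,\ \tilde u\in X\times Y).
\]
Every weak cluster point of $\{u^N\}$ is a saddle point.
\end{theorem}

\begin{proof}
We may assume that $\hat G(\tilde u)<\infty$. Expanding shows that $\gap(u;\tilde u)=\gap(u;\hat u)+\ell_1(y)+\ell_2(x)$ for the affine functions
\[
 \ell_1(y):=-D_G(\tilde x)-\iprod{K(\tilde x-\hat x)}{y-\hat y},\qquad
 \ell_2(x):=-D_F(\tilde y)+\iprod{K(x-\hat x)}{\tilde y-\hat y}.
\]
Lemma~\ref{lem:energy} gives $\gap(u^N;\hat u)\le E_1(\hat u)/A_N$. We estimate $\ell_1(y^N)$; the argument for $\ell_2(x^N)$ is the same.

The Fenchel--Young inequality gives $\iprod{p-\hat p}{\tilde x-\hat x}\le D_G(\tilde x)+D_G^*(p)$ for all $p$. Testing the first line of \eqref{eq:ic} with $(\tilde x-\hat x,0)$, we therefore obtain
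\[
 a_i\ell_1(\eta^{i+1})\le c_i:=a_iD_G^*(p^{i+1})+\iprod{M(z^{i+1}-z^i)}{(\tilde x-\hat x,0)}.
\]
By Lemma~\ref{lem:energy} and telescoping, $\sum_{i=k}^{N-1}c_i\le C(1+\norm{\tilde u})$ for $1\le k<N$. As $\ell_1$ is affine, $r_i:=B_i\ell_1(y^i)$ satisfies
\[
 r_{i+1}\le\kappa_ir_i+c_i,\qquad\kappa_i:=(B_{i+1}-a_i)/B_i\in[0,1].
\]
Thus $r_N\le w_0r_1+\sum_{i=1}^{N-1}w_ic_i$ for $N\ge2$, where $w_i:=\prod_{k=i+1}^{N-1}\kappa_k$. Since $0\le w_0\le\dots\le w_{N-1}=1$, the last sum is a convex combination of the sums $\sum_{i=k}^{N-1}c_i$. Also $r_1\le C(1+\norm{\tilde u})$, because $D_G\ge0$. This proves the estimate.

The function $\gap(\,\cdot\,;\tilde u)$ is weakly lower semicontinuous. A weak cluster point $u$ therefore satisfies $\gap(u;\tilde u)\le0$ for all $\tilde u$, so it is a saddle point.
\end{proof}

If $F$ is Lipschitz, we can take $\tilde x=\hat x$ and maximise over $\tilde y$. The values $G(x^N)+F(Kx^N)$ then converge at the rate $O(1/A_N)$.

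\section{Convergence of the iterates}\label{sec:conv}

\subsection{Subcritical inertia and smooth problems}

Following \cite{jangryu,bfn}, we subtract the energies of two saddle points $\hat u$ and $\tilde u$. This shows that
\begin{equation}\label{eq:difference}
 \iprod{z^i}{M(\tilde u-\hat u)}+\mathcal D_i(\hat u)-\mathcal D_i(\tilde u)\quad\text{converges.}
\end{equation}
In minimisation problems the last two terms cancel. They also cancel for smooth saddle point problems, so part (ii) below is the counterpart of the results of \cite{hhxf,hefang}. In general they do not cancel.

\begin{theorem}\label{thm:weak}
Suppose that Assumption~\ref{ass} holds and a saddle point exists.
\begin{enumerate}[label=(\roman*)]
\item If the parameters are subcritical, then $u^N$ converges weakly to a saddle point.
\item If $K\hat x$ is the same for all saddle points, for instance if $F^*$ is differentiable, then $x^N$ converges weakly. If $K^*\hat y$ is the same for all saddle points, then $y^N$ converges weakly.
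\end{enumerate}
\end{theorem}

\begin{proof}
Since $1-\lambda_i\le A_i/A_{i+1}$, we have $\prod_{i\ge k}(1-\lambda_i)=0$ for every $k$. Consequently, if
\begin{equation}\label{eq:average}
 t_{i+1}=(1-\lambda_i)t_i+\lambda_i(c_i+r_i),\qquad c_i\to c,\qquad\sum_i\lambda_i|r_i|<\infty,
\end{equation}
then $t_i\to c$.

(i) Since $a_i\le a_{i+1}$ and $B_i/A_i\to1$, Lemma~\ref{lem:energy} gives $\sum_i\lambda_i\mathcal D_{i+1}(\hat u)<\infty$ for every saddle point $\hat u$. Moreover $\mu_i/\lambda_i\to1$, so that $u^{i+1}=(1-\lambda_i)u^i+\lambda_i(z^{i+1}+o(1))$. Let $\hat u$ and $\tilde u$ be weak cluster points of $\{u^i\}$. They are saddle points by Theorem~\ref{thm:gap}. By \eqref{eq:difference} and \eqref{eq:average}, $\iprod{u^i}{M(\tilde u-\hat u)}$ converges. Hence $\norm{\tilde u-\hat u}_M=0$.

(ii) Let $\hat x$ and $\tilde x$ be weak cluster points of $\{x^i\}$. The saddle points form a product set, so $\hat u=(\hat x,\hat y)$ and $\tilde u=(\tilde x,\hat y)$ are saddle points for one and the same $\hat y$. From $K\hat x=K\tilde x$ we get $\mathcal D_i(\hat u)=\mathcal D_i(\tilde u)$ and $M(\tilde u-\hat u)=(\tau^{-1}(\tilde x-\hat x),0)$. By \eqref{eq:difference} and \eqref{eq:average}, $\iprod{x^i}{\tilde x-\hat x}$ converges, so $\tilde x=\hat x$. The dual claim is proved in the same way.
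\end{proof}

\subsection{Polyhedral problems}

For polyhedral problems the cancellation in \eqref{eq:difference} can fail, but strict complementarity takes its place.

\begin{theorem}\label{thm:poly}
Let $X$ and $Y$ be finite-dimensional, and $G$ and $F^*$ polyhedral. Suppose that a saddle point exists, and that Assumption~\ref{ass} holds with critical parameters. Then $z^N$ and $u^N$ converge to the same saddle point.
\end{theorem}

\begin{proof}
Write $G$ and $F^*$ as maxima of finitely many affine functions, restricted to polyhedra. Then \eqref{eq:saddle} becomes a dual pair of linear programs. By the Goldman--Tucker theorem \cite{goldmantucker}, a solvable pair has a solution in which every active inequality has a positive multiplier. For the corresponding saddle point $\hat u$, the vector $\hat g=-\Gamma\hat u$ lies in the relative interior of $\partial\hat G(\hat u)$.

Let $\Pi$ be the orthogonal projection onto the span of $\partial\hat G(\hat u)-\hat g$. Put $s^i:=(A_i(x^i-\hat x),B_i(y^i-\hat y))$. The choice of $\hat u$ gives $\mathcal D_i(\hat u)\ge c\norm{\Pi s^i}$ for some $c>0$, so $\Pi s^i$ is bounded. As the parameters are critical, $s^{i+1}-s^i=a_i(z^{i+1}-\hat u)$.

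Let $z^{i_k}\to\bar z$, and set $d:=\bar z-\hat u$. By Lemma~\ref{lem:energy}, $z^{i+1}-z^i\to0$. For every fixed $m$, therefore,
\[
 \Pi d=\lim_{k\to\infty}\frac{\Pi(s^{i_k+m}-s^{i_k})}{a_{i_k}+\dots+a_{i_k+m-1}}.
\]
The right-hand side has norm $O(1/m)$, so $\Pi d=0$. By \eqref{eq:ic}, $g^{i_k}\to\bar g=(\bar p,\bar q):=-\Gamma\bar z$. Since $D^*(g^i)\to0$ and $D^*$ is lower semicontinuous, $D^*(\bar g)=0$. That is, $\bar g\in\partial\hat G(\hat u)$.

Because $\hat G$ is polyhedral and $\Pi d=0$, there is $t\in(0,1)$ with $\hat G(\hat u+td)=\hat G(\hat u)+t\iprod{g}{d}$ for all $g\in\partial\hat G(\hat u)$. Hence $\partial\hat G(\hat u)\subset\partial\hat G(\hat u+td)$. As $-\Gamma(\hat u+td)=(1-t)\hat g+t\bar g$, the point $\hat u+td$ is a saddle point. Its energy is
\[
 E_i(\hat u+td)=(1-t)E_i(\hat u)+t\bar E_i-\tfrac12t(1-t)\norm{d}_M^2,
\]
where
\begin{multline*}
 \bar E_i:=\tfrac12\norm{z^i-\bar z}_M^2+A_i\bigl[G(x^i)-G(\hat x)-\iprod{\bar p}{x^i-\hat x}\bigr]\\
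 +B_i\bigl[F^*(y^i)-F^*(\hat y)-\iprod{\bar q}{y^i-\hat y}\bigr].
\end{multline*}
So $\bar E_i$ converges. Both brackets are non-negative. The subdifferential $\partial\hat G$ takes finitely many values, each a closed set, so $\bar g\in\partial\hat G(u^{i_k})$ for large $k$. For these indices both brackets vanish. Thus $\bar E_i\to0$, which gives $z^i\to\bar z$ and then $u^i\to\bar z$. The limit is a saddle point by Theorem~\ref{thm:gap}.
\end{proof}

\section{A semidefinite program with rotating iterates}\label{sec:example}

We first state the problem and compute the gradient of $G$ in the region of interest. We then find a stable periodic orbit of the limiting dynamics. Finally we show that the discrete methods and the flow follow it. In this section, the constants implied by $O(\cdot)$ are absolute.

\subsection{The problem}

Let $X=Y=\R^2\times\Cx^6$, with elements $x=(x_1,\dots,x_8)$. For $\xi\in\Cx^2$, set
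\[
 c(\xi):=\Bigl(\sqrt2\re(\bar\xi_1\xi_2),\ |\xi_2|^2,\ \sqrt2\,\xi_1\xi_2,\ \xi_2^2,\ \xi_1^2,\ |\xi_1|^2+\iu\sqrt2\im(\bar\xi_1\xi_2),\ 0,\ 0\Bigr).
\]
The map $\xi\mapsto\iprod{x}{c(\xi)}$ is a quadratic form on $\Cx^2\cong\R^4$. Let $S(x)$ be its symmetric matrix. With $\gamma:=3+\iu$ and a small $\delta>0$, to be fixed in Section~\ref{sec:orbit}, we take
\begin{equation}\label{eq:problem}
\begin{gathered}
 G(x)=F^*(x):=\lambda_{\max}(S(x))=\max_{\norm{\xi}=1}\iprod{x}{c(\xi)},\qquad K:=J^{-1},\\
 Jx:=\bigl(x_2,\ -x_1,\ \delta\gamma x_4,\ -\delta\bar\gamma x_3,\ -x_7,\ -x_8,\ x_5,\ x_6\bigr).
\end{gathered}
\end{equation}
The operator $J$ is invertible and anti-symmetric. Hence so is $\Gamma$, and
\[
 \JJ:=-\Gamma^{-1}\quad\text{satisfies}\quad\JJ(p,q)=(Jq,Jp).
\]

The function $G$ is the support function of the compact convex set
\[
 \mathcal S:=\{S^*Z: Z\succeq0,\ \operatorname{tr}Z=1\}.
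\]
The primal problem is thus the semidefinite program of minimising $\lambda_{\max}(S(x))$ subject to $Kx\in\mathcal S$. The map $(x_1,\dots,x_6)\mapsto S(x)/\sqrt2$ is an isometry onto the symmetric matrices. The proximal map of $G$ therefore only requires an eigendecomposition and a projection onto a simplex.

If $\hat x=(0,\dots,0,\omega,1)$ with $|\omega|\le1$, then $\partial G(\hat x)=\mathcal S$ and $K\hat x=(0,0,0,0,\omega,1,0,0)\in\mathcal S$. Any pair $(\hat x,\hat y)$ of such points is a saddle point. The iterates will rotate in the seventh coordinate.

\subsection{Best responses}

For $x\in X$ with $x_1>0>x_2$, define
\begin{equation}\label{eq:coords}
\begin{gathered}
 Q:=x_1,\qquad P:=-x_2,\qquad R:=Q/P,\qquad W:=Q^2/P,\\
 U:=\frac{x_3}{\delta\gamma Q},\qquad V:=-\frac{x_4}{\delta\bar\gamma P},\qquad
 \Xi_5:=\frac{x_5}{\delta W},\qquad\Xi_6:=\frac{x_6}{\delta W}.
\end{gathered}
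\end{equation}
We collect $\pi(x):=(U,V,\Xi_5,\Xi_6,R,\delta)$ and write $e(x):=\delta+R+|\Xi_5|+|\Xi_6|$. Relative changes of $x$ are measured by the seminorm
\[
 |d|_x:=\frac{|d_1|}{Q}+\frac{|d_2|}{P}+\frac{|d_3|}{\delta Q}+\frac{|d_4|}{\delta P}+\frac{|d_5|+|d_6|}{\delta W}.
\]
Let $U_*:=1/(1+\iu)$ and $V_*:=2/(2+\iu)$. Then
\begin{equation}\label{eq:one}
 \gamma U_*-\tfrac12\bar\gamma V_*=(2-\iu)-(1-\iu)=1.
\end{equation}
We work near the circle $\Pi_0:=\{(\omega U_*,\omega V_*,0,0,0,0):|\omega|=1\}$, where we can define
\[
 \psi:=\frac{\gamma U-\frac12\bar\gamma V}{|\gamma U-\frac12\bar\gamma V|}.
\]

\begin{lemma}\label{lem:response}
There is an absolute $\rho_0>0$ such that the following hold whenever $x_1>0>x_2$ and $\dist(\pi(x),\Pi_0)<\rho_0$.
\begin{enumerate}[label=(\roman*)]
\item The function $G$ is smooth near $x$. With $[t]$ standing for $t+O(e(x))$,
\[
 G(x)=\tfrac12W[1],\qquad
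 \nabla G(x)=\bigl(R[1],\ \tfrac12R^2[1],\ R[\psi],\ \tfrac12R^2[\psi],\ [\psi],\ [1],\ 0,\ 0\bigr).
\]
\item If $|d|_x\le\rho_0$, then $\pi(x+d)=\pi(x)+O(|d|_x)$, and $Q,P,R,W$ change by factors $1+O(|d|_x)$.
\item For $m=2,3$, we have $\nabla^mG(x)[d^1,\dots,d^m]=O\bigl(W|d^1|_x\cdots|d^m|_x\bigr)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Unit vectors with $\xi_1=0$ give $\iprod{x}{c(\xi)}\le x_2+|x_4|<0$. For the others, put $r:=\sqrt2\,\xi_2/\xi_1$ and $\omega:=\xi_1^2/|\xi_1|^2$. These range independently over $\Cx$ and the unit circle, and
\begin{equation}\label{eq:c}
 c(\xi)=\frac{\bigl(\re r,\ \frac12|r|^2,\ r\omega,\ \frac12r^2\omega,\ \omega,\ 1+\iu\im r,\ 0,\ 0\bigr)}{1+\frac12|r|^2}.
\end{equation}
Substitute $r=R\chi$, and let $\Psi:=\gamma U\bar\chi-\frac12\bar\gamma V\bar\chi^2+\Xi_5$. The part of the numerator of $\iprod{x}{c(\xi)}$ that depends on $\omega$ is $\delta W\re(\bar\Psi\omega)$. Maximising over $\omega$ leaves $W\varphi(\chi;\pi)$, where
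\[
 \varphi(\chi;\pi):=\frac{\re\chi-\frac12|\chi|^2+\delta\bigl(|\Psi|+\re\Xi_6+R\im\Xi_6\im\chi\bigr)}{1+\frac12R^2|\chi|^2}.
\]

We treat $\pi$ as a free parameter near $\Pi_0$. There $\varphi<0$ for $|\chi|\ge3$. For $\delta=R=0$, the unique maximiser is $\chi=1$, with value $\frac12$ and Hessian $-I$. By continuity, all maximisers approach $1$ as $\pi$ approaches $\Pi_0$. By \eqref{eq:one}, $\Psi\ne0$ near $\{1\}\times\Pi_0$, so $\varphi$ is smooth there and strictly concave in $\chi$. The maximiser is therefore unique. By the implicit function theorem, it depends smoothly on $\pi$. So do the optimal $\omega=\Psi/|\Psi|$ and the maximum $\varphi_*(\pi)$. Comparing with $\delta=R=\Xi_5=\Xi_6=0$ gives $\chi=[1]$, $\omega=[\psi]$, and $\varphi_*=\frac12[1]$. Now $G(x)=W\varphi_*(\pi(x))$, and $\nabla G(x)$ is the maximising vector \eqref{eq:c}. This proves (i).

By \eqref{eq:coords}, the vector $\pi(x+d)$ and the factors by which $Q,P,R,W$ change are fixed smooth functions of $\pi(x)$ and
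\[
 \Bigl(\frac{d_1}Q,\ \frac{d_2}P,\ \frac{d_3}{\delta Q},\ \frac{d_4}{\delta P},\ \frac{d_5}{\delta W},\ \frac{d_6}{\delta W}\Bigr),
\]
as long as the latter is small. The same is then true of $G(x+d)/W(x)$. Compactness of $\Pi_0$ gives (ii) and (iii).
\end{proof}

\subsection{A stable periodic orbit}\label{sec:orbit}

We now study the best response dynamics $v'=\JJ\nabla\hat G(v)$ and its perturbations. Write $v=(v_+,v_-)\in X\times Y$. We attach the subscript $\pm$ to the quantities defined from $v_\pm$. From now on, $Q,P,R,W$ without a subscript denote the geometric means of the two values. We also set $|d|_v:=|d_+|_{v_+}+|d_-|_{v_-}$. The \emph{shape} and the \emph{speed} of $v$ are
\[
 w:=(\alpha,\beta,U_+,V_+,U_-,V_-),\qquad\nu:=\frac{R^2}{2Q}=\frac{W^2}{2Q^3},
\]
where $\alpha:=\log(Q_+/Q_-)$ and $\beta:=\log(P_+/P_-)$.

If we drop the error terms of Lemma~\ref{lem:response}(i), the equations $v_\pm'=J\nabla G(v_\mp)$ give
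\begin{equation}\label{eq:rates}
\begin{aligned}
 \frac{Q_\pm'}{Q_\pm}&=\frac{R_\mp^2}{2Q_\pm}=\nu\mathrm e^{\pm(\beta-3\alpha/2)},&\qquad(Q_\pm U_\pm)'&=Q_\pm'\psi_\mp,\\
 \frac{P_\pm'}{P_\pm}&=\frac{R_\mp}{P_\pm}=2\nu\mathrm e^{\mp\alpha/2},&(P_\pm V_\pm)'&=P_\pm'\psi_\mp.
\end{aligned}
\end{equation}
Thus $w'=\nu f(w)$, where $f$ is the vector field of the system
\begin{equation}\label{eq:shape}
\begin{aligned}
 \frac{d\alpha}{d\ell}&=2\sinh(\beta-\tfrac32\alpha),&\qquad\frac{dU_\pm}{d\ell}&=\mathrm e^{\pm(\beta-3\alpha/2)}(\psi_\mp-U_\pm),\\
 \frac{d\beta}{d\ell}&=-4\sinh(\tfrac12\alpha),&\frac{dV_\pm}{d\ell}&=2\mathrm e^{\mp\alpha/2}(\psi_\mp-V_\pm).
\end{aligned}
\end{equation}
By \eqref{eq:one}, this has the periodic solution
\[
 \alpha=\beta=0,\qquad U_\pm=\mathrm e^{\iu\ell}U_*,\qquad V_\pm=\mathrm e^{\iu\ell}V_*,\qquad\psi_\pm=\mathrm e^{\iu\ell}.
\]
We denote its orbit by $\Omega$.

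\begin{lemma}\label{lem:stable}
On a neighbourhood of $\Omega$ there is a smooth function $\Phi\ge\dist(\,\cdot\,,\Omega)^2$ that vanishes on $\Omega$ and satisfies $\iprod{\nabla\Phi}{f}\le-c\Phi$ for some $c>0$.
\end{lemma}

\begin{proof}
We linearise \eqref{eq:shape} in the frame that rotates with $\mathrm e^{\iu\ell}$. The linearisation has constant coefficients and is block triangular. The block for $(\alpha,\beta)$ has the characteristic polynomial $k^2+3k+4$. The other diagonal block splits into the sum and the difference of the $\pm$ components. With the upper sign for the sum, these are the real four-dimensional systems
\[
 \frac{d\tilde U}{d\ell}=-(1+\iu)\tilde U\pm\iu\phi,\qquad
 \frac{d\tilde V}{d\ell}=-(2+\iu)\tilde V\pm2\iu\phi,\qquad
 \phi=\im\bigl(\gamma\tilde U-\tfrac12\bar\gamma\tilde V\bigr).
\]
Put $m:=k^2+3k$. Without the rank-one term in $\phi$, the characteristic polynomial is
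\[
 ((k+1)^2+1)((k+2)^2+1)=m^2+6m+10.
\]
By the matrix determinant lemma, the rank-one term multiplies this by $1\mp\Theta(k)$. Here, for real $k$,
\begin{align*}
 \Theta(k)&=\re\Bigl(\frac{\gamma}{k+1+\iu}-\frac{\bar\gamma}{k+2+\iu}\Bigr)\\
 &=\frac{3k+4}{(k+1)^2+1}-\frac{3k+5}{(k+2)^2+1}=\frac{5m+10}{m^2+6m+10}.
\end{align*}
The full characteristic polynomial is therefore
\[
 (m+4)\cdot m(m+1)\cdot(m^2+11m+20).
\]
Its roots in $m$ are $0$, $-1$, $-4$, and $(-11\pm\sqrt{41})/2$. The first gives $k=0$ and $k=-3$. The others are negative, so they give $\re k<0$.

The field $f$ commutes with simultaneous rotations of $U_\pm$ and $V_\pm$, and the simple eigenvalue $0$ belongs to the direction of rotation. Near $\Omega$, the quotient by these rotations can be identified with the smooth hypersurface $\{\psi_+=1\}$. The field induced on it has an equilibrium whose linearisation has the remaining nine eigenvalues. Take a quadratic Lyapunov function for this equilibrium in local coordinates. Extending it by rotation invariance, and multiplying by a large constant, we obtain $\Phi$.
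\end{proof}

We now fix an absolute constant $\rho>0$, small enough to absorb the absolute constants below, and \emph{fix any $\delta\in(0,\rho^2]$}. This completes the definition of \eqref{eq:problem}.

We call a pair $(v,s)$ of points of $X\times Y$ \emph{admissible} if $\Phi(w(v))$ is defined and
\[
 \Phi(w(v))\le4\rho^2,\qquad e(v_\pm)\le2\rho^2,\qquad|s-v|_v\le\rho^2.
\]
Lemma~\ref{lem:response} then applies at $v_\pm$ and $s_\pm$. At these four points, each of the quantities $Q,P,R,W$ is the same up to a factor $1+O(\rho)$. Since $P_\pm\ge Q_\pm\ge W_\pm$, we also have
\begin{equation}\label{eq:seminorm}
 |d|_v=O\bigl(\norm{d}/(\delta W)\bigr).
\end{equation}

\begin{lemma}\label{lem:track}
Let $(v,s)$ be admissible, and let primes denote derivatives at $v$ in the direction $v':=\JJ\nabla\hat G(s)$. Then
\begin{enumerate}[label=(\roman*)]
\item $\Phi(w)'<0$ if $\Phi(w)\ge\rho^2$;
\item $(Q^3)'=(\frac32+O(\rho))W^2$ and $\hat G(s)=(1+O(\rho))W$;
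\item $\psi_+'=\nu(\iu\psi_++O(\rho))$ and $v_{\pm,7}'=\psi_++O(\rho)$;
\item $|v'|_v\le L_0\nu$ for an absolute constant $L_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:response}(i) and (ii), the formula for $\nabla G(s_\pm)$ holds with $R_\pm$ and $\psi_\pm$ evaluated at $v$, and with $[t]=t+O(\rho^2)$. Hence \eqref{eq:rates} holds with relative errors $O(\rho^2)$, and
\[
 w'=\nu\bigl(f(w)+O(\rho^2)\bigr).
\]
As $\dist(w,\Omega)\le2\rho$, we have $\nabla\Phi(w)=O(\rho)$. Thus $\Phi(w)'\le\nu(-c\Phi(w)+O(\rho^3))$, which gives (i). Claims (ii) and (iv) follow from \eqref{eq:rates} and Lemma~\ref{lem:response}(i), because $\alpha,\beta=O(\rho)$ and $v_{\pm,5}'=v_{\pm,6}'=0$. On $\Omega$ we have $\psi_-=\psi_+$, and the derivative of $\psi_+$ along $f$ is $\iu\psi_+$. Together with $v_{\pm,7}'=\psi_\mp+O(\rho^2)$, this gives (iii).
\end{proof}

\begin{lemma}\label{lem:rotate}
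Let $A\mapsto v(A)$ be a continuous, piecewise $C^1$ curve defined for all large $A$. Suppose that on each piece $v'=\JJ\nabla\hat G(s)$ for some $s=s(A)$ with $(v,s)$ admissible. Suppose also that $W(v)=(1+O(\rho))W_0$ for a constant $W_0>0$. Then there is a continuous real function $\vartheta$ such that, for large $A$,
\[
 \frac1{4A}\le\vartheta'(A)\le\frac1{2A}
 \qquad\text{and}\qquad
 \Bigl|\frac{v_{\pm,7}(A)}{A}-\frac3{\sqrt{10}}\,\mathrm e^{\iu\vartheta(A)}\Bigr|\le\frac1{20}.
\]
\end{lemma}

\begin{proof}
Integrating Lemma~\ref{lem:track}(ii) gives $Q^3=(\frac32+O(\rho))W_0^2A$ for large $A$. Hence $\nu=(1+O(\rho))/(3A)$. By Lemma~\ref{lem:track}(iii),
\[
 (A\psi_+)'=(1+\tfrac{\iu}3)\psi_++O(\rho)=(1+\tfrac{\iu}3)v_{\pm,7}'+O(\rho).
\]
Integrating and dividing by $A$ gives $v_{\pm,7}/A=3\psi_+/(3+\iu)+O(\rho)$ for large $A$. We let $\vartheta$ be a continuous argument of $\psi_+/(3+\iu)$. Then $\vartheta'=(1+O(\rho))\nu$.
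\end{proof}

Both of the following proofs start near a point $v^*$ whose shape lies on $\Omega$. Given $Q_0\ge W_0\ge1$, we put $P_0:=Q_0^2/W_0$ and
\begin{equation}\label{eq:vstar}
 v_\pm^*:=\bigl(Q_0,\ -P_0,\ \delta\gamma Q_0U_*,\ -\delta\bar\gamma P_0V_*,\ 0,\ 0,\ 0,\ 0\bigr),\qquad T:=Q_0^3/W_0^2.
\end{equation}
We will choose first $W_0$ and then $Q_0$ large.

\subsection{The discrete methods}

The next theorem applies to the IC-PDPS with $\epsilon=0$, and to Example~\ref{ex:fista} with the FISTA rule.

\begin{theorem}\label{thm:main}
Consider the problem \eqref{eq:problem}. Suppose that Assumption~\ref{ass} holds with critical parameters, and that $\sum_i\lambda_i^2<\infty$. For every $r_0>0$ there is $u^*\in X\times Y$ such that the following holds whenever $\norm{u^0-u^*}\le r_0$. The iterates of \eqref{eq:ic} are bounded, and there are angles $\vartheta_N\to\infty$ with $\vartheta_{N+1}-\vartheta_N\to0$ such that, for large $N$,
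\begin{equation}\label{eq:rotation}
 \Bigl|x_7^N-\frac3{\sqrt{10}}\,\mathrm e^{\iu\vartheta_N}\Bigr|\le\frac1{10}
 \qquad\text{and}\qquad
 \Bigl|y_7^N-\frac3{\sqrt{10}}\,\mathrm e^{\iu\vartheta_N}\Bigr|\le\frac1{10}.
\end{equation}
In particular, neither $\{x^N\}$ nor $\{y^N\}$ converges. Moreover, $\liminf_NA_N\gap(u^N;\hat u)>0$ for some saddle point $\hat u$.
\end{theorem}

\begin{proof}
The letter $C$ denotes constants that may depend on $\delta$, $M$, $a_0$, $b$, and $r_0$, but not on $W_0$, $Q_0$, or the iteration.

\emph{Step 1: change of variables.}
Put $s^i:=(A_ix^i,B_iy^i)$ and $v^i:=s^i+\Gamma^{-1}Mz^i$. As the parameters are critical and $G$ is positively homogeneous, \eqref{eq:ic} gives
\begin{equation}\label{eq:fp}
 s^{i+1}=s^i+a_iz^{i+1},\qquad v^{i+1}=v^i+a_i\JJ g^{i+1},\qquad g^{i+1}\in\partial\hat G(s^{i+1})\subset\mathcal S^2.
\end{equation}
In particular, the fifth and sixth coordinates of $v_\pm^i$ do not depend on $i$.

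For any $g\in\mathcal S^2$, let $z^+$ solve $a_i(g+\Gamma z^+)+M(z^+-z)=0$. Then $M(z^+-z)=-a_i\Gamma(z^+-\JJ g)$, so $z^+-z$ and $z^+-\JJ g$ are $M$-orthogonal. Their difference is $\JJ g-z$. Since $\Gamma$ is invertible and $a_i\ge a_0$, there is $\kappa<1$, independent of $i$, with
\begin{equation}\label{eq:filter}
 \norm{z^+-\JJ g}_M\le\kappa\norm{z-\JJ g}_M,\qquad\norm{z^+-z}_M\le\norm{z-\JJ g}_M.
\end{equation}
Let $Z:=1+2(1-\kappa)^{-1}\max_{g\in\mathcal S^2}\norm{\JJ g}_M$. Then $\norm{z}_M\le Z$ implies $\norm{z^+}_M\le Z$. Also $\norm{z^i}_M\le\kappa^i\norm{u^0}_M+Z-1$.

\emph{Step 2: the first iterations.}
Since $A_0=0$ and $B_0=b$,
\[
 \Gamma v^0=\begin{pmatrix}\tau^{-1}I&(b-\theta)K^*\\-\theta K&\sigma^{-1}I\end{pmatrix}u^0.
\]
This matrix is invertible, because its Schur complement $\sigma^{-1}I+\tau\theta(b-\theta)KK^*$ is positive definite. Let $u^*$ be the initial point for which $v^0=v^*$, and let $\norm{u^0-u^*}\le r_0$. Then $\norm{v^0-v^*}\le C$ and $\norm{u^0}_M\le CQ_0^2$.

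By Step 1, there is $n$ with $1\le n\le C(1+\log Q_0)$ such that $\norm{z^i}_M\le Z$ for all $i\ge n$. Since $A_{i+1}/A_i\to1$, the weights grow subexponentially. Hence $A_n/Q_0\to0$ as $Q_0\to\infty$. By \eqref{eq:fp}, $\norm{v^n-v^*}\le C(1+A_n)$. As $Q_0\to\infty$, we therefore have $\Phi(w(v^n))\to0$, $Q(v^n)/Q_0\to1$, and $W(v^n)\to W_0$. For large $Q_0$, the conditions
\begin{equation}\label{eq:ind}
 \Phi(w(v^i))\le\rho^2,\qquad Q(v^i)^3\ge\tfrac14W_0^2(T+A_i),\qquad\tfrac12W_0\le W(v^i)\le2W_0
\end{equation}
thus hold for $i=n$. We assume them for $n\le i\le N$ and prove them for $i=N+1$.

\emph{Step 3: the shape stays near $\Omega$.}
Put $h_i:=a_i/(T+A_i)$. For $i\ge1$, we have $h_i\le\lambda_i/(1-\lambda_i)$. Dominated convergence gives
\begin{equation}\label{eq:h}
 \sum_ih_i^2\to0\qquad\text{as }Q_0\to\infty.
\end{equation}
Let $n\le i\le N$. From \eqref{eq:ind}, and since the fifth and sixth coordinates are bounded by $C$,
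\[
 a_i\nu(v^i)\le8h_i,\qquad e(v_\pm^i)\le\delta+O(W_0/Q_0)+C/W_0.
\]

The step is implicit, so we first locate it. Consider the compact convex set
\[
 \mathcal K:=\{g\in\mathcal S^2:|\JJ g|_{v^i}\le L_0\nu(v^i)\},
\]
which contains $\nabla\hat G(v^i)$. For $g\in\mathcal K$, let $z^+$ be as in Step 1 with $z=z^i$, and set
\[
 s(g):=s^i+a_iz^+=v^i+a_i\JJ g-\Gamma^{-1}Mz^+.
\]
By \eqref{eq:seminorm}, $|s(g)-v^i|_{v^i}\le8L_0h_i+C/W_0$. So $(v^i,s(g))$ is admissible when $W_0$ and $Q_0$ are large. By Lemma~\ref{lem:track}(iv), $g\mapsto\nabla\hat G(s(g))$ maps $\mathcal K$ continuously into itself. Brouwer's theorem gives a fixed point, and this solves the step of \eqref{eq:ic}. That solution is unique, so $g^{i+1}\in\mathcal K$. Hence
\begin{equation}\label{eq:step}
 |v^{i+1}-v^i|_{v^i}\le8L_0h_i.
\end{equation}

Define $v(A):=v^i+(A-A_i)\JJ g^{i+1}$ for $A\in[A_i,A_{i+1}]$. By \eqref{eq:step} and Lemma~\ref{lem:response}(ii), the pair $(v(A),s^{i+1})$ is admissible on this interval, and $W(v(A))=(1+O(h_i))W(v^i)$. Lemma~\ref{lem:track}(i) keeps $\Phi(w(v(A)))\le\rho^2$. Lemma~\ref{lem:track}(ii) gives $(Q^3)'\ge W_0^2/4$. This proves the first two conditions of \eqref{eq:ind} for $N+1$.

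\emph{Step 4: little energy is lost.}
For $n\le i\le N$, put
\[
 d_i:=\norm{z^i-\JJ g^{i+1}}_M,\qquad m_i:=|s^{i+1}-s^i|_{v^i}.
\]
By \eqref{eq:filter}, $\norm{z^{i+1}-z^i}_M\le d_i$. With \eqref{eq:step} and \eqref{eq:seminorm}, this gives
\begin{equation}\label{eq:m}
 m_i\le C(h_i+d_i/W_0).
\end{equation}
The pair $(v^i,s)$ is admissible for every $s$ between $s^i$ and $s^{i+1}$. Integrating the Hessian bound of Lemma~\ref{lem:response}(iii), we get $|\iprod{g^{i+1}-g^i}{d}|\le CW_0m_i|d|_{v^i}$ for all $d$. Consequently,
\begin{equation}\label{eq:dg}
 \norm{g^{i+1}-g^i}\le Cm_i,\qquad\iprod{g^{i+1}-g^i}{s^{i+1}-s^i}\le CW_0m_i^2.
\end{equation}
We have $d_n\le C$. For $n<i\le N$, \eqref{eq:filter}, \eqref{eq:m}, and \eqref{eq:dg} give
\[
 d_i\le\norm{z^i-\JJ g^i}_M+C\norm{g^{i+1}-g^i}\le\kappa d_{i-1}+Ch_i+Cd_i/W_0.
\]
We take $\ell^2$ norms over $i$. If $C/W_0\le(1-\kappa)/2$ and $\sum_ih_i^2\le1$, we obtain $\sum_{i=n}^Nd_i^2\le C$.

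Let $\mathcal E_i:=\hat G(s^i)+\frac12\norm{z^i}_M^2$. Testing \eqref{eq:ic} with $z^{i+1}$ gives
\[
 \iprod{g^{i+1}}{s^{i+1}-s^i}=\tfrac12\norm{z^i}_M^2-\tfrac12\norm{z^{i+1}}_M^2-\tfrac12\norm{z^{i+1}-z^i}_M^2.
\]
By convexity, $\hat G(s^{i+1})-\hat G(s^i)$ lies between $\iprod{g^i}{s^{i+1}-s^i}$ and $\iprod{g^{i+1}}{s^{i+1}-s^i}$. Thus
\[
 0\le\mathcal E_i-\mathcal E_{i+1}\le\tfrac12d_i^2+CW_0m_i^2.
\]
We sum this and use \eqref{eq:m} and $\norm{z^i}_M\le Z$. For large $W_0$, and then large $Q_0$, \eqref{eq:h} yields
\[
 |\hat G(s^{N+1})-\hat G(s^n)|\le C+CW_0\sum_ih_i^2\le\rho W_0.
\]
By Lemma~\ref{lem:track}(ii), $W(v^{N+1})=(1+O(\rho))W_0$. This closes the induction. None of the requirements on $W_0$ and $Q_0$ depended on $N$ or on the choice of $u^0$ in the ball.

\emph{Step 5: rotation.}
Lemma~\ref{lem:rotate} now applies to the curve $v(A)$. Put $\vartheta_N:=\vartheta(A_N)$. Then $\vartheta_N\to\infty$, and for large $N$ we have $0\le\vartheta_{N+1}-\vartheta_N\le a_N/(2A_N)\to0$. Since $s^N-v^N$ is bounded and $B_N/A_N\to1$, we obtain \eqref{eq:rotation}. The iterates are bounded by Lemma~\ref{lem:energy}.

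Finally, take $\hat x=\hat y=(0,\dots,0,1)$. Then $D_G(x)=G(x)-\re x_6$, and likewise for $D_F$. For $N\ge n$, therefore, $B_N\gap(u^N;\hat u)\ge\hat G(s^N)-C\ge W_0/2$.
\end{proof}

\begin{remark}[Starting from zero]
The centre $u^*$ lies far from the solutions. To move it to the origin, replace $G$ by $G(\,\cdot+x^*)+\iprod{K^*y^*}{\cdot\,}$ and $F^*$ by $F^*(\,\cdot+y^*)-\iprod{Kx^*}{\cdot\,}$. This translates all iterates by $-u^*$. So for any given critical parameters with $\sum_i\lambda_i^2<\infty$, and any bounded set, there is a semidefinite program on which the method fails to converge from every point of that set.
\end{remark}

\subsection{The flow}

The flow \eqref{eq:flow} loses no energy at all. On the other hand, it has fast oscillations that are not damped as in \eqref{eq:filter}. We use the retraction argument of Wa\.zewski \cite{wazewski} to find a solution on which they stay small.

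\begin{theorem}\label{thm:flow}
For the problem \eqref{eq:problem} and every $t_0>0$, the system \eqref{eq:flow} has a bounded classical solution on $[t_0,\infty)$ for which neither $x(t)$ nor $y(t)$ converges. The functions $G$ and $F^*$ are smooth in a neighbourhood of every point of this solution.
\end{theorem}

\begin{proof}
Put $A:=t^2/4$ and $s:=Au$, and let primes denote derivatives in $A$. Then $z:=s'=u+\frac t2\dot u$ and $z'=\ddot u+\frac3t\dot u$. So \eqref{eq:flow} becomes
\begin{equation}\label{eq:magnetic}
 s''+\Gamma s'+g=0,\qquad g:=\nabla\hat G(s).
\end{equation}
This equation is autonomous. We may therefore construct the solution on $[T,\infty)$ and shift it afterwards. Along solutions, $\hat G(s)+\frac12\norm{z}^2$ is constant, and $v:=s+\Gamma^{-1}z$ satisfies $v'=\JJ g$. In this proof, constants $C$ depend only on $\delta$.

Define
\[
 H:=\nabla^2\hat G(s),\qquad\Sigma:=\Gamma^*\Gamma+H,\qquad k:=H\JJ g,\qquad d:=z-\JJ g+\Sigma^{-1}k.
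\]
The matrix $\Sigma$ is uniformly positive definite, as $H\succeq0$. From $z'=-\Gamma(z-\JJ g)$ and $g'=Hz$ we get $d'=\Gamma^{-1}\Sigma d+(\Sigma^{-1}k)'$. As $\Gamma^{-1}$ is anti-symmetric, $\mathcal H:=\iprod{\Sigma d}{d}$ satisfies
\begin{equation}\label{eq:fast}
 \mathcal H'=\iprod{H'd}{d}+2\iprod{\Sigma d}{(\Sigma^{-1}k)'}.
\end{equation}
Let $1\le L\le W_0$. We consider solutions with $s(T)=v^*$ for as long as $A^2\mathcal H\le L^2$.

With $Z:=1+\max_{g\in\mathcal S^2}\norm{\JJ g}$, we claim that during this time
\begin{equation}\label{eq:boot}
 \norm{z}\le Z,\qquad\Phi(w(v))\le\rho^2,\qquad Q(v)^3\ge\tfrac14W_0^2A,\qquad\tfrac12W_0\le W(v)\le2W_0.
\end{equation}
Suppose that \eqref{eq:boot} holds up to the time $A$. The fifth and sixth coordinates of $v_\pm$ are constant and bounded by $C$. Hence $(v,s)$ is admissible for large $W_0$ and $Q_0$, and $\nu\le8/A$. Lemma~\ref{lem:response}(iii), Lemma~\ref{lem:track}(iv), and \eqref{eq:seminorm} give, in turn,
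\begin{equation}\label{eq:bounds}
\begin{gathered}
 |\JJ g|_v\le\frac CA,\qquad\norm{H}\le\frac C{W_0},\qquad\norm{k}\le\frac CA,\\
 \norm{z-\JJ g}\le\frac{CL}A,\qquad|z|_v\le\frac CA.
\end{gathered}
\end{equation}
In particular $\norm{z}<Z$ when $Q_0$ is large. Conservation of energy and Lemma~\ref{lem:track}(ii) give $W(v)=(1+O(\rho))W_0$ and $(Q^3)'>W_0^2/4$. Lemma~\ref{lem:track}(i) prevents $\Phi$ from exceeding $\rho^2$. So no condition in \eqref{eq:boot} can be the first to fail. At $A=T$, the same estimates for the admissible pair $(v^*,v^*)$ give $\norm{z}<Z$, and then all of \eqref{eq:boot} holds strictly for large $Q_0$. This proves the claim. On bounded time intervals, the solution thus stays in a compact set on which \eqref{eq:magnetic} is smooth. It exists for as long as $A^2\mathcal H\le L^2$.

We next estimate the right-hand side of \eqref{eq:fast}. Since $|\iprod{Hz}{\,\cdot\,}|\le CW|z|_v|\cdot|_v$, the first and third coordinates of $g_\pm'$ are at most $CW/(AQ)$. The second and fourth are at most $CW/(AP)$, and the last two vanish. Hence
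\[
 |\JJ g'|_v\le\frac{CW}{APQ}=\frac{2C\nu}{A}\le\frac{16C}{A^2}.
\]
Together with \eqref{eq:bounds} and the bound on third derivatives in Lemma~\ref{lem:response}(iii), this yields
\[
 \norm{H'}\le\frac{C}{W_0A},\qquad\norm{k'}\le\norm{H'\JJ g}+\norm{H\JJ g'}\le\frac C{A^2}.
\]
So \eqref{eq:fast} gives $|\mathcal H'|\le C\mathcal H/(W_0A)+C\sqrt{\mathcal H}/A^2$. When $A^2\mathcal H=L^2$, it follows that
\[
 A(A^2\mathcal H)'\ge2L^2-CL^2/W_0-CL>0,
\]
provided that we fix $L>C$ and then take $W_0\ge L$. Solutions therefore leave the set $A^2\mathcal H\le L^2$ transversally.

The vector $A\Sigma^{1/2}d/L$, evaluated at $A=T$, is an invertible affine function of the initial velocity. It identifies the allowed initial velocities with the closed unit ball. Suppose that all of these solutions leave. By transversality, the exit time is continuous, and it equals $T$ on the unit sphere. Evaluating $A\Sigma^{1/2}d/L$ at the exit time would then retract the ball onto the sphere, which is impossible.

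Some solution therefore satisfies \eqref{eq:boot} for all $A\ge T$. As $z$ is bounded, so is $u=s/A$. As $s-v$ is bounded, Lemma~\ref{lem:rotate} shows that $x_7$ and $y_7$ have no limit. Both conclusions are unaffected by a shift of $A$.
\end{proof}

\section{Conclusion}

The IC-PDPS \eqref{eq:icpdps} has non-ergodic $O(1/N)$ partial gaps for every $\epsilon\in[0,1)$. Its iterates converge weakly, for all convex problems with a saddle point and all initial points, if and only if $\epsilon>0$. The experiments of \cite{valkonen} favoured positive $\epsilon$ for its speed, and it turns out to be needed for convergence as well. For $\epsilon=0$, convergence holds on linear programs but can fail on semidefinite programs.

We have not treated parameter sequences that are neither critical nor subcritical, nor the variants that exploit strong convexity. We also do not know whether the failure can occur on second-order cone programs, which include the total variation problems of imaging.

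\begin{thebibliography}{99}\small
\bibitem{acpr} H.~Attouch, Z.~Chbani, J.~Peypouquet, and P.~Redont, Fast convergence of inertial dynamics and algorithms with asymptotic vanishing viscosity, \emph{Math. Program.} 168 (2018).
\bibitem{fista} A.~Beck and M.~Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, \emph{SIAM J. Imaging Sci.} 2 (2009).
\bibitem{bcn} R.~I.~Bo\c{t}, E.~R.~Csetnek, and D.-K.~Nguyen, Fast augmented Lagrangian method in the convex regime with convergence guarantees for the iterates, \emph{Math. Program.} 200 (2023).
\bibitem{bfn} R.~I.~Bo\c{t}, J.~Fadili, and D.-K.~Nguyen, The iterates of Nesterov's accelerated algorithm converge in the critical regimes, preprint (2025).
\bibitem{botnguyen} R.~I.~Bo\c{t} and D.-K.~Nguyen, Improved convergence rates and trajectory convergence for primal-dual dynamical systems with vanishing damping, \emph{J. Differential Equations} 303 (2021).
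\bibitem{brown} G.~W.~Brown, Iterative solution of games by fictitious play, in \emph{Activity Analysis of Production and Allocation}, Wiley, 1951.
\bibitem{dossal} A.~Chambolle and C.~Dossal, On the convergence of the iterates of the ``fast iterative shrinkage/thresholding algorithm'', \emph{J. Optim. Theory Appl.} 166 (2015).
\bibitem{cp} A.~Chambolle and T.~Pock, A first-order primal-dual algorithm for convex problems with applications to imaging, \emph{J. Math. Imaging Vision} 40 (2011).
\bibitem{goldmantucker} A.~J.~Goldman and A.~W.~Tucker, Theory of linear programming, in \emph{Linear Inequalities and Related Systems}, Princeton University Press, 1956.
\bibitem{guler} O.~G\"uler, New proximal point algorithms for convex minimization, \emph{SIAM J. Optim.} 2 (1992).
\bibitem{hefang} X.~He and Y.-P.~Fang, Fast primal-dual methods for convex-concave bilinear saddle point problems: continuous-time dynamics and discrete algorithms, arXiv:2606.18724 (2026).
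\bibitem{hehufang} X.~He, R.~Hu, and Y.-P.~Fang, Fast primal-dual algorithm via dynamical system for a linearly constrained convex optimization problem, \emph{Automatica} 146 (2022).
\bibitem{hhxf} X.~He, N.-J.~Huang, Y.-B.~Xiao, and Y.-P.~Fang, Trajectory convergence and $o(t^{-2})$ rates for Nesterov accelerated primal-dual dynamics without Lipschitz gradient assumption, arXiv:2605.18236 (2026).
\bibitem{hofbauersorin} J.~Hofbauer and S.~Sorin, Best response dynamics for continuous zero-sum games, \emph{Discrete Contin. Dyn. Syst. Ser. B} 6 (2006).
\bibitem{jangryu} U.~Jang and E.~K.~Ryu, Point convergence of Nesterov's accelerated gradient method: An AI-assisted proof, preprint (2025).
\bibitem{luo} H.~Luo, A continuous perspective on the inertial corrected primal-dual proximal splitting, preprint (2024).
\bibitem{nesterov} Y.~Nesterov, A method of solving a convex programming problem with convergence rate $O(1/k^2)$, \emph{Soviet Math. Dokl.} 27 (1983).
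\bibitem{trandinh} Q.~Tran-Dinh and Y.~Zhu, Non-stationary first-order primal-dual algorithms with faster convergence rates, \emph{SIAM J. Optim.} 30 (2020).
\bibitem{valkonen} T.~Valkonen, Inertial, corrected, primal-dual proximal splitting, \emph{SIAM J. Optim.} 30 (2020), arXiv:1804.08736.
\bibitem{wazewski} T.~Wa\.zewski, Sur un principe topologique de l'examen de l'allure asymptotique des int\'egrales des \'equations diff\'erentielles ordinaires, \emph{Ann. Soc. Polon. Math.} 20 (1947).
\bibitem{zlc} X.~Zeng, J.~Lei, and J.~Chen, Dynamical primal-dual Nesterov accelerated method and its application to network optimization, \emph{IEEE Trans. Automat. Control} 68 (2023).
\end{thebibliography}

\end{document}
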